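# Converting Recurrent Threshold Networks into Symmetric Networks: Tight Bounds on the Number of Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many hidden units must be added to a network of binary threshold units to make its weights symmetric. Suppose the network has $n$ units and $b$-bit integer weights, with $b\ge\log n$, and its asynchronous runs are to be reproduced on the same $n$ units for $T$ state changes. Then
$$\Theta\big(\min\{n,\sqrt{nb}\}+\log T\big)$$
hidden units are sufficient and, in the worst case, necessary. The symmetric network starts with its hidden units at zero, may have positive self-connections, and is correct under every update order. It is slower than the original by a polynomial factor.

In particular, a network with polynomially bounded weights that always converges in polynomial time has an equivalent symmetric network with $n+O(\sqrt{n\log n})$ units. The order of the additive term is optimal.

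## 1 Introduction

We ask what it costs, in units, to give a threshold network the symmetric weights of a Hopfield network [Hopfield 82]. For acyclic networks it costs nothing [Pinkas 91]. For a recurrent network that converges in $T$ steps, the general method of that report that preserves the computation unrolls the network into about $nT$ units. Its other methods may fail to halt, or may introduce spurious local minima.

Later work removed the factor $T$. A convergent parallel computation on $n$ units can be simulated by a symmetric network with $O(n^2)$ units [Orponen 96]. The best published bound we know is $6n+2$ units, with constant slowdown under parallel updates [Šíma, Orponen, Antti-Poika 00]. Prescribed update orders can be dispensed with [Orponen 97]. All these constructions add at least one hidden unit for each original unit.

We show that $o(n)$ hidden units suffice whenever the weights and the convergence time are subexponential. We also prove a matching lower bound. It shows that the same-size conversion of acyclic networks cannot be extended to recurrent ones, even to those that converge quickly. We improve size only: our networks are slower than the earlier ones. Like the earlier simulations, they need a specified initial state for the hidden units.

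Several tools are borrowed. Scaling weights until the backward connections become harmless is from [Pinkas 91]. Driving a simulation by a symmetric counter is from [Orponen 96]. Our counter is a chain of doubling gadgets, in the manner of [Monien, Tscheuschner 10] and [Kaznatcheev, Volgering 26]. We encode integer variables as in [Chancellor 19]. Trading units for large weights, with a matching counting argument, is familiar from threshold circuits and automata [Lupanov 73], [Horne, Hush 93].

Section 2 defines the model and states the result. Section 3 gives the conversion, Section 4 the lower bound, and Section 5 two variations.

## 2 The model

Logarithms are binary, and $[P]$ is 1 if $P$ holds and 0 otherwise. In state $x\in\{0,1\}^n$, unit $i$ of a network computes
$$net_i(x)=\sum_j w_{ji}x_j+w_i,\qquad f_i(x)=[net_i(x)\ge0].$$
The network is *$b$-bit* if its weights and biases are integers of absolute value less than $2^b$. The weight $w_{ii}$ is the *self-connection* of unit $i$.

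DEFINITION **2.1** *Unit $i$ is unstable if $f_i(x)\ne x_i$, and a state is stable if no unit is unstable. A move flips one unstable unit. A run is a sequence of moves. It is complete if it is infinite or ends in a stable state. A network is non-oscillating if it has no infinite run.*

DEFINITION **2.2** *A network is symmetric if $w_{ij}=w_{ji}$ and $w_{ii}\ge0$ for all $i,j$.*

In a symmetric network, the energy $-\sum_{i<j}w_{ij}x_ix_j-\sum_i(w_i+w_{ii}/2)x_i$ does not increase when a unit rises, and it decreases when a unit falls. Hence no run repeats a state.

Let $S$ have the $n$ units of $N$, called *visible*, and $m$ further *hidden* units. The *trace* of a run of $S$ is its sequence of visible states, with consecutive repetitions deleted.

DEFINITION **2.3** *$S$ is a $T$-simulator of $N$ if, for every $x$, the runs of $S$ from $(x,0^m)$ satisfy the following.*

- *(S1) Every trace is a run of $N$ from $x$.*
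- *(S2) The trace of every complete run ends in a stable state of $N$ or has at least $T$ moves.*
- *(S3) Every run of $N$ from $x$ with at most $T$ moves occurs as a trace.*

DEFINITION **2.4** *$S$ is equivalent to a non-oscillating $N$ if, for every $x$, the traces of its complete runs from $(x,0^m)$ are exactly the complete runs of $N$ from $x$.*

Throughout, $\mu=\min\{n,\sqrt{nb}\}$. Networks with smaller weights are covered by the upper bound with $b=\lceil\log n\rceil$.

THEOREM **2.1** *Let $n$ be sufficiently large, $b\ge\log n$ and $T\ge1$.*

*(a) Every $b$-bit network with $n$ units has a symmetric $T$-simulator with $O(\mu+\log T)$ hidden units. It can be computed in time polynomial in $n$, $b$ and $\log T$. A run whose trace has $t$ moves has $O((t+1)n\mu^2+\log T)$ moves.*

*(b) Some $b$-bit network with $n$ units needs $\Omega(\mu+\log T)$ hidden units, even if the symmetric simulator has real weights and satisfies only (S1) and (S2). The bound $\Omega(\mu)$ holds already for $T=1$, and for a network without self-connections whose runs all have $O(n^2)$ moves.*

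If no run of $N$ has more than $T$ moves, a symmetric $T$-simulator is equivalent to $N$. Conversely, an equivalent symmetric network satisfies (S1) and (S2). Runs of a non-oscillating network have fewer than $2^n$ moves. This gives the following.

COROLLARY **2.2** *Let $b\ge\log n$, and consider $b$-bit networks whose runs have at most $T$ moves.*

1. *If $b=o(n)$ and $T=2^{o(n)}$, each has an equivalent symmetric network with $(1+o(1))n$ units.*
2. *If $C_0n^2\le T\le2^\mu$, for a suitable constant $C_0$, the worst-case number of hidden units is $\Theta(\mu)$. For $b=\Theta(\log n)$ this is $\Theta(\sqrt{n\log n})$.*
3. *Over all non-oscillating networks, with no restriction on $b$ or $T$, the worst-case number is $\Theta(n)$.*

## 3 Converting recurrent networks

### 3.1 Key idea

We use the visible units as passive memory. A small hidden controller reads them through weights too weak to disturb them, and flips one at a time.

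The controller cannot afford a separate reading unit for each $net_i$. Instead we write $k$ of these sums as the digits of one large number, which is still an affine function of $x$. A single unit can compare this number with a register, so binary search recovers all its digits. We need about $n/k$ reading units and one shared register of about $kb$ bits. The best choice of $k$ gives $\sqrt{nb}$.

EXAMPLE **3.1** Suppose $|net_i|<4$, and let $e_i=net_i+4+8x_i$. The two leading bits of the four-bit number $e_i$ are $x_i$ and $f_i(x)$. If $x_1=0$, $net_1=1$, $x_2=1$ and $net_2=0$, then $e_1+16e_2$ is $1100\,0101$ in binary. We read off that unit 2 is stable and unit 1 is not.

The controller must itself be symmetric and must tolerate any update order. We build it around a pointer that moves down an energy slope and waits at each instruction until that instruction is finished. A counter rewinds the pointer as often as needed.

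### 3.2 Details

#### 3.2.1 Definitions

DEFINITION **3.1** *A landscape has variables $v\in\{0,\dots,L_v\}$ and an energy that is a sum of terms in at most two variables. Each variable has a friction $r_v\ge0$, which is zero unless $L_v=1$. A move raises $v$ by one if the energy change $\Delta$ satisfies $\Delta\le-r_v$, or lowers it by one if $\Delta<-r_v$. The size of the landscape is $\sum_vL_v$.*

A *memory* consists of the visible bits $x_1,\dots,x_n$ and some further bits, called *registers*. Let $\ell=\lceil\log(n+1)\rceil$. Two disjoint groups of $\ell$ registers hold numbers $A$ and $C$. Let $\bar A$ be the bitwise complement of $A$, and let $|x|=\sum_i x_i$.

DEFINITION **3.2** *A program is a list of commands of the following kinds, where $y$ is a register.*

- *clear$(y)$: put $y=0$.*
- *set$(y,g)$: put $y=[g\ge0]$, where $g$ is an integer affine function of the other memory bits.*
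- *toss$(y)$: give $y$ either value, nondeterministically.*
- *raise: put $x_A=1$ if $1\le A\le n$.*
- *lower: put $x_{\bar A}=0$ if $1\le\bar A\le n$.*
- *stop$(y)$: stop for good if $y=1$.*

*A round executes the list once. Rounds are repeated, starting from any $x$ with all registers zero. The program is valid if in all such executions $y=0$ before each set and toss, and, before each raise and lower, $C$ equals the value that $|x|$ will have afterwards.*

DEFINITION **3.3** *A module is a landscape with energy $E$, together with a distinguished variable $p\in\{0,\dots,L\}$, two sums $F^+,F^-$ of one-variable terms, and two sets of states $R^0\subseteq\{p=0\}$ and $R^1\subseteq\{p=L\}$. A forward pass is a complete run under $E+F^+$ from a state in $R^0$. A backward pass is a complete run under $E+F^-$ from a state in $R^1$. We require:*

1. *States in $R^1$ are stable under $E+F^+$, and states in $R^0$ are stable under $E+F^-$.*
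2. *If a forward pass reaches $p=L$, it first does so in $R^1$. If a backward pass reaches $p=0$, it first does so in $R^0$.*

*A pass that does not reach the opposite end is stuck.*

#### 3.2.2 Algorithm

SYMMETRIZE$(N,T)$:

1. Write a program that performs moves of $N$, using at most $R$ rounds per move.
2. Turn it into a module whose forward pass executes one round.
3. Double the module $d$ times, where $d=1+\lceil\log(TR)\rceil$.
4. Add the last module's $F^+$ to its energy, and encode the resulting landscape as a symmetric network.

We describe and verify the four steps in turn.

#### 3.2.3 The program

LEMMA **3.1** *There is a valid program with $O(\mu)$ commands and registers, and a number $R=O(n\mu)$, with these properties. Every change of $x$ is a move of $N$. The program stops only at a stable state of $N$. Any $R$ consecutive rounds contain a change of $x$ or a stop. Every finite run of $N$ can be produced by suitable tosses.*

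Proof:
A clear followed by a set evaluates a threshold gate. So one round of $O(s)$ commands can evaluate a threshold circuit with $s$ gates, including free input bits, and copy its outputs into chosen registers. Control logic on $O(\log n)$-bit numbers needs only $\log^{O(1)}n=O(\mu)$ gates. We implement the following procedure, with the all-zero registers representing step (i).

- (i) Choose $i\in\{1,\dots,n\}$ by tosses.
- (ii) Find $x_i$ and $f_i(x)$.
- (iii) If they differ, flip $x_i$ and go to (i). Otherwise, stop if $n$ units have been examined since (i). If not, advance $i$ cyclically and go to (ii).

*Step (ii) for $b\ge n$.* Use one gate for each $f_j$, and $O(n)$ gates to select the $i$th result and the bit $x_i$.

*Step (ii) for $b<n$.* Let $\beta=b+\ell+2=O(b)$, so that $|net_j|<2^{\beta-2}$. Then
$$e_j(x)=net_j(x)+2^{\beta-2}+2^{\beta-1}x_j$$
is a $\beta$-bit number whose two leading bits are $x_j$ and $f_j(x)$. Let $k=\lceil\sqrt{n/b}\,\rceil$. For $0\le\gamma<\lceil n/k\rceil$ put
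$$P_\gamma(x)=\sum_{j=1}^{k}2^{(j-1)\beta}e_{\gamma k+j}(x),$$
omitting indices above $n$. Both $k\beta$ and $\lceil n/k\rceil$ are $O(\sqrt{nb})$.

Keep a $k\beta$-bit number $D$, initially zero. Spend one round on each $s=k\beta-1,\dots,0$. In that round, decode $s$ into the $k\beta$-bit number $Z=2^s$. For every $\gamma$, evaluate the single gate $[P_\gamma(x)-D-Z\ge0]$. Select the result for the group containing $i$, and write it into bit $s$ of $D$.

Each such round uses $O(\mu)$ gates. After the last one, $D=P_\gamma(x)$ for the group containing $i$. A further $O(k)$ gates select the two required bits.

*Flipping $x_i$.* Let the flags $up$ and $down$ say whether $x_i$ must rise or fall in this round. Load $A=i\cdot up$ and $C=|x|+up$, and execute raise. Then load $\bar A=i\cdot down$ and $C=|x|-down$, and execute lower. Each load takes $O(\ell)$ gates, since the bits of a number $V<2^\ell$ are obtained from the top by
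$$C_s=\Big[V-\sum_{t>s}2^tC_t\ge2^s\Big].$$
Thus the program is valid.

At most $n$ examinations, each of $O(\mu)$ rounds, lead to a flip or a stop. Any unstable unit can be flipped next, by choosing it in (i). The other claims are immediate from (iii). □

#### 3.2.4 The module

Fix a valid program. Let $\rho$ be $n$ plus the largest absolute coefficient of a variable in any of its functions $g$, and put $H=2\rho+1$. Every memory bit becomes a binary variable with friction $\rho+\frac12$. No other variable has friction.

Each command other than stop gets a new binary variable $a$, its *actuator*, with an affine function $\lambda_a$ of the memory. A toss gets a second actuator $a'$, with $\lambda_{a'}=0$. Each command also gets an affine *test*. In the table, $|i|$ is the number of ones in the binary expansion of $i$, and $M$ is an integer exceeding all values of $|g|$.

| command | $\lambda_a$ | test |
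|---|---|---|
| clear$(y)$ | $H(1-y)$ | $a-y-1$ |
| set$(y,g)$ | $g+Hy$ | $My-g-1$ |
| toss$(y)$ | $Hy$ | $a'+y-1$ |
| raise | $\sum_i(\rho+1-\lvert i\rvert)x_i$ | $a-1+\lvert x\rvert-C$ |
| lower | $\sum_i(\rho+1+\lvert i\rvert-\ell)(1-x_i)$ | $a-1+C-\lvert x\rvert$ |
| stop$(y)$ | none | $-y$ |

Except for set, $\lambda_a$ is always nonnegative. A test *passes* when its value is nonnegative.

A command occupies two consecutive *stages*. In the first, its own actuators are *open*, all others are *closed*, and the test is the one in the table. In the second, all actuators are closed, and the test is minus the sum of the command's actuators.

Number the stages $1,\dots,J$, and call their tests $\tau_j$. The pointer $p$ ranges from $0$ to $L=2J+1$. Positions $2j-1$ and $2j$ belong to stage $j$. At positions $0$ and $L$ all actuators are closed.

Writing $i_s$ and $A_s$ for binary digits, we define
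$$E=-\sum_{i,s}(2i_s-1)x_iA_s-\sum_a a\big(\lambda_a+\tfrac12\big)+K\sum_{\rm tosses}aa'+K\!\!\sum_{a\text{ closed at }p}\!\!a\;-\;\epsilon\sum_j[p=2j]\,\tau_j .$$
Here $K$ is an integer exceeding all values of $|\lambda_a|+1$. The number $\epsilon>0$ is so small that $\epsilon$ times any coefficient of a test is less than $\frac12$ in absolute value. After expansion, every term involves at most two variables.

Take $B>\max E-\min E$. Let $F^+(p)$ change by $-\epsilon/2$ on each step $2j-1\to2j$, and by $-B$ on each other upward step. Let
$$F^-=Bp+K\sum_a a.$$
The sets $R^0$ and $R^1$ consist of the states with $p=0$ and $p=L$, respectively, in which all actuators are zero and the memory has a content that can occur between rounds.

LEMMA **3.2** *This is a module. Its forward passes perform exactly the possible executions of one round, and are stuck exactly when the round stops. Its backward passes leave the memory unchanged and are never stuck. For a program with $s$ commands and registers, its size is $n+O(s)$ and every pass has $O(s)$ moves.*

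Proof:
Define the *field* of a memory bit or actuator $u$ as $E|_{u=0}-E|_{u=1}$, computed without the $\epsilon$ term. Fields of memory bits are integers, and fields of actuators are integers plus $\frac12$. The $\epsilon$ term contributes less than $\frac12$, so it never affects their moves. Under $E+F^+$ we therefore have these rules.

- A memory bit rises iff its field is at least $\rho+1$. It falls iff its field is at most $-\rho-1$.
- A closed actuator tends to 0.
- An open actuator tends to $[\lambda_a\ge0]$, except that an actuator of a toss tends to 0 when its partner is 1.

The first sum in $E$ contributes at most $n$ in absolute value to any field. To the field of $x_i$ it contributes
$$|i|-\mathrm{dist}(A,i)=|i|-\ell+\mathrm{dist}(\bar A,i),\tag{1}$$
where dist is Hamming distance. In particular, no memory bit moves while all actuators are zero.

*The pointer in a forward pass.* The step $2j-1\to2j$ changes the energy by $-\epsilon(\tau_j+\frac12)$. So it is allowed iff $\tau_j$ passes, and its reverse is allowed iff $\tau_j$ fails. Every other upward step is always allowed, and its reverse never is.

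We claim that in each stage the memory and actuators make at most two moves, and that the test passes exactly when they have no move left. The only exception is a stop with $y=1$, where nothing can move at all. A command begins with all actuators zero. Its first stage goes as follows.

- *Clear.* The actuator rises. The field of $y$ is then at most $-H+n\le-\rho-1$, so $y$ falls if it is 1. The test passes when $a=1$ and $y=0$.
- *Set.* If $g<0$, nothing moves and the test passes. Otherwise $a$ rises. The field of $y$ is then at least $H-n\ge\rho+1$, and every other memory field has absolute value at most $\rho$. So only $y$ rises. This keeps $a$ on and makes the test pass.
- *Toss.* Exactly one of $a,a'$ rises, and either may. If $a'$ rises, the test passes. If $a$ rises, then $y$ rises, and then the test passes.
- *Raise.* The actuator rises. By (1), the field of $x_i$ becomes $\rho+1-\mathrm{dist}(A,i)$. So only $x_A$ can move, and it rises if it exists and is 0. By validity, $|x|\le C$ throughout, with equality exactly when no flip is pending. The test passes when, in addition, $a=1$.
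- *Lower.* The field of $x_i$ becomes $-\rho-1+\mathrm{dist}(\bar A,i)$, and the same argument applies.
- *Stop.* Nothing moves, and the test passes iff $y=0$.

In the second stage, the memory stays stable while the active actuator, if there is one, falls. Then the test passes. This proves the claim.

The pointer therefore waits at $2j-1$ until stage $j$ is finished. At $2j$ its only move is forward, and nothing else can move. Unless it meets a stop with $y=1$, it arrives at $L$ in a state of $R^1$. All states of $R^1$ are stable under $E+F^+$.

*A backward pass.* The term $K\sum a$ keeps all actuators at zero, so the memory is fixed. The term $Bp$ takes the pointer down to 0. The resulting state is in $R^0$, and all states of $R^0$ are stable under $E+F^-$. The counts follow from the construction. □

#### 3.2.5 Doubling

Given a module, add a variable $q\in\{0,\dots,6\}$ and add to the energy the following function $\Psi$.

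| $q$ | $0$ or $6$ | $1$ or $5$ | $2$ or $4$ | $3$ |
|---|---|---|---|---|
| $\Psi$ | $F^--[p=0]$ | $F^-$ | $F^+$ | $F^+-[p=L]$ |

Since $F^\pm$ are sums of one-variable terms, $\Psi$ is a sum of terms in at most two variables.

Take $B'>\max\Psi-\min\Psi$. Let $G^+(q)$ change by $+\frac12$ on the steps $2\to3$ and $5\to6$, and by $-B'$ on the other four upward steps. Let $G^-(q)=G^+(6-q)$. In the new module, $q$ and $G^\pm$ take the place of $p$ and $F^\pm$. The sets $R^0\times\{0\}$ and $R^0\times\{6\}$ take the place of $R^0$ and $R^1$.

LEMMA **3.3** *The result is a module. Apart from at most six moves of $q$, its passes in either direction are exactly the forward passes of the old module followed by backward passes, ending early if one of these is stuck.*

Proof:
Under $G^+$, the step $2\to3$ is allowed iff $p=L$, and its reverse iff $p\ne L$. The step $5\to6$ is allowed iff $p=0$, and its reverse iff $p\ne0$. The other upward steps are always allowed, and their reverses never are. Note also that subtracting $[p=0]$ or $[p=L]$ preserves the stability of a state that has this value of $p$.

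Start in $R^0\times\{0\}$. The old variables are stable while $q$ goes to 2. They then make a forward pass, during which $q$ cannot move. When $p$ first reaches $L$ they are in $R^1$, and they remain stable while $q$ goes through 3 and 4 to 5. They then make a backward pass. When $p$ first reaches 0 they are in $R^0$, and $q$ goes to 6. Every state in $R^0\times\{6\}$ is stable.

If either inner pass is stuck, $q$ stays at 2 or 5. The case of $G^-$ follows from the symmetry $q\mapsto6-q$. □

#### 3.2.6 Encoding

LEMMA **3.4** *For every landscape of size $s$ there is a symmetric network with $s$ units whose runs from encoded states are exactly the encoded runs of the landscape. Binary variables are encoded by themselves, and the value 0 by zeros. Only variables with friction have self-connections.*

Proof:
Encode $v$ by the bits $v^{(j)}=[v\ge j]$, for $1\le j\le L_v$. Every function of $v$ is affine in these bits. Hence the energy is a multilinear polynomial $Q$ of degree at most two. Put
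$$Q'=Q+P\sum_v\sum_{j<L_v}v^{(j+1)}(1-v^{(j)}),$$
where $P$ exceeds the sum of the absolute coefficients of $Q$. Give a unit $u$, whose variable has friction $r$, the net input
$$Q'|_{u=0}-Q'|_{u=1}+r(2u-1).$$
These weights are symmetric, and the self-connection is $2r$.

A flip that leaves the set of encodings increases $Q'$, so it is not a move. Every other flip changes one variable by one. It is a move under exactly the condition of Definition 3.1. □

**Proof of Theorem 2.1(a):**
Apply SYMMETRIZE. The network has $O(\mu)+6d=O(\mu+\log T)$ hidden units. The state with visible part $x$ and all hidden units zero starts a forward pass of the last module.

By Lemmas 3.2–3.4, the complete runs from this state perform exactly the executions of $2^{d-1}\ge TR$ rounds, ending early if the program stops. Lemma 3.1 now gives (S1), (S2) and (S3).

A run whose trace has $t$ moves begins $r=O((t+1)R)$ rounds, each of $O(\mu)$ moves. The $j$th doubling variable begins at most $r/2^{j-1}+1$ passes. So the doubling variables make $O(r+d)$ moves in total, and the time bound follows.

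The constants $M,K,B,B',P$ and $1/\epsilon$ can be chosen as integers from sums of absolute coefficients. Each doubling adds $O(1)$ to the bit length of $B'$. Thus the construction takes polynomial time. □

## 4 Fewer hidden units do not suffice

A symmetric network has only one weight for each pair of visible units, while the original has two. We show that a small hidden part cannot supply the missing information.

We use Sauer's lemma [Sauer 72] for halfspaces through the origin. For fixed $z_1,\dots,z_M\in\mathbb R^D$, the number of patterns $([w\cdot z_j\ge0])_{j\le M}$, as $w$ ranges over $\mathbb R^D$, is at most $\sum_{j\le D}\binom Mj$. This sum is at most $(M+1)^D$, and at most $(eM/D)^D$ when $M\ge D$.

### 4.1 A family of networks

Let $k=\lfloor n/3\rfloor$ and $c=\lfloor\min\{b/2,\,n/100\}\rfloor$. The networks store two $\lceil\log k\rceil$-bit addresses $I,J$ and a $c$-bit number $t$. Each stored bit is a pair of units that copy one another, and other units read the first member of the pair. This takes $\sigma=2c+4\lceil\log k\rceil$ units.

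There are also units $u_i$ and $v_j$, for $0\le i,j<k$, with
$$net(u_i)=t-\sum_j\alpha_{ij}v_j-2^c\,\mathrm{dist}(I,i),$$
$$net(v_j)=t-\sum_i\alpha'_{ij}u_i-2^c\,\mathrm{dist}(J,j).$$
The distances are affine in the stored bits. The remaining units are isolated and have bias $-1$.

The numbers $\alpha_{ij},\alpha'_{ij}\in\{0,\dots,2^c-1\}$ are arbitrary. This gives $2^{2k^2c}$ networks. For large $n$ they are all $b$-bit, and none has a self-connection.

LEMMA **4.1** *Every run of such a network has $O(n^2)$ moves.*

Proof:
Each storage pair and each isolated unit moves at most once. While $I$, $J$ and $t$ are fixed, each $u_i$ with $i\ne I$ and each $v_j$ with $j\ne J$ has negative net input, so it moves at most once.

Between all these moves, only $u_I$ and $v_J$ can move, and they must alternate. Their mutual weights are nonpositive. So each of their moves from the third on is opposite in direction to both of the two preceding moves. This cannot hold for both a third and a fourth move. The total is $O(n(\sigma+1))=O(n^2)$. □

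### 4.2 Counting

For each $i,j,t$ we define two *test states*. Both store $I=i$, $J=j$ and $t$, with the members of each pair equal.

- In the first, $v_j=1$, all other non-storage units are 0, and the *tested unit* is $u_i$.
- In the second, $u_i=1$, all other non-storage units are 0, and the tested unit is $v_j$.

The set $X$ of test states has $2k^22^c$ elements and does not depend on $\alpha,\alpha'$. In a test state, every unit except possibly the tested one is stable. The tested unit is unstable iff $t\ge\alpha_{ij}$ in the first case, and iff $t\ge\alpha'_{ij}$ in the second. The outcomes of these tests therefore determine the network.

LEMMA **4.2** *For large $n$, some network in the family has no symmetric simulator that satisfies (S1) and (S2), for $T=1$, with at most $\sqrt{nc}/80$ hidden units.*

Proof:
Suppose each network $N$ has such a simulator $S$. By padding, assume it has exactly $m=\lfloor\sqrt{nc}/80\rfloor$ hidden units.

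For $x\in X$, start $S$ at $(x,0^m)$. Repeatedly flip the first unstable hidden unit, leaving the visible units alone. Since $S$ is symmetric, this ends in a state $(x,h(x))$ in which all hidden units are stable.

We claim that the tested unit is unstable in $S$ at $(x,h(x))$ iff it is unstable in $N$ at $x$. One direction is (S1). For the other, suppose it is unstable in $N$. By (S2), our run of $S$ is not complete, so some visible unit of $S$ is unstable. By (S1), it is the tested unit.

We first count the possible functions $h$ on $X$. Such a function is determined by the threshold functions of the hidden units on $X\times\{0,1\}^m$. Each hidden unit has $n+m+1\le2n$ parameters. For large $n$ we have $\log|X|+m+1\le\sqrt{nc}$ and $n^2\le10k^2$. So the logarithm of the number of functions $h$ is at most
$$m\cdot2n\cdot\sqrt{nc}\le n^2c/40\le k^2c/4.\tag{2}$$

Now fix $h$. The net input of the tested unit at $(x,h(x))$ is a fixed linear form in the following parameters of $S$:

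- the weights between the $u_i$ and the $v_j$, of which there are only $k^2$, *by symmetry*;
- for each of these $2k$ units, its bias and its weights from storage units and hidden units.

No other parameter occurs, because all other units, including the tested unit itself, are 0. The number of parameters is $D=k^2+2k(\sigma+m+1)$. For large $n$ we have $k^2\le D\le\frac54k^2\le|X|$. So the number of possible outcome patterns on $X$ is at most
$$(e|X|/D)^D\le2^{\frac54k^2(c+3)}.\tag{3}$$

Different networks in the family have different outcome patterns. By (2) and (3),
$$2k^2c\le\tfrac14k^2c+\tfrac54k^2(c+3),$$
which gives $c\le7$. This is false for large $n$, since $b\ge\log n$. □

**Proof of Theorem 2.1(b):**
Since $\sqrt{nc}=\Omega(\mu)$, Lemmas 4.1 and 4.2 give the bound $\Omega(\mu)$ for $T=1$, and hence for every $T$.

For the other term, take $net_1=x_2-1$ and $net_2=-x_1$. Let the remaining units be isolated, with bias $-1$ and initial value 0. This network has no stable state, and its run visits only four states. A complete run of a symmetric simulator must visit at least $T+1$ distinct states, so $4\cdot2^m\ge T+1$.

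The larger of the two bounds is $\Omega(\mu+\log T)$. □

The second network oscillates. For non-oscillating networks with $b=o(n)$ and $\log T$ much larger than $\mu$, we do not know whether the term $\log T$ is necessary.

## 5 Variations

### 5.1 Removing self-connections

THEOREM **5.1** *If $n$ of the hidden units may start as a copy of $x$, the simulator of Theorem 2.1(a) can be built without self-connections, with $2n+O(\mu+\log T)$ units in total.*

Proof:
Only memory bits have friction. Replace the friction of each memory bit $u$ by a new binary variable $u'$ and the energy term $(\rho+\frac12)[u\ne u']$. Start with $u'=u$, require $u'=u$ in $R^0$ and $R^1$, and let every test read $u'$ in place of $u$.

While all pairs agree, no $u'$ can move, and all other variables move as in Lemma 3.2. Suppose $u$ flips. The field that flipped it has absolute value at least $\rho+1$ and is still present, so $u$ cannot return. The other memory bits and the actuators are stable, as before. The test was failing and has not changed, so the pointer waits.

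The only available move is therefore that of $u'$, after which all pairs agree again. Thus Lemma 3.2 still holds, with size $2n+O(s)$. The rest of the construction is unchanged. □

### 5.2 Parallel computations

THEOREM **5.2** *Suppose a computation of a $b$-bit network with $n$ units, $b\ge\log n$, converges within $t$ parallel steps. A symmetric network with $2n+O(\mu+\log t)$ units, started at the same input with all other units zero, reaches the same final state on its $n$ visible units under every update order. The symmetric network depends only on the original network and on $t$.*

Proof:
In step (i) of Lemma 3.1, choose the unit that cyclically follows the last one flipped, beginning with unit 1. The program then performs the run obtained by updating the units in cyclic order.

Apply this version to the network with $2n$ units in which $y_i$ computes $f_i(x)$ and $x_i$ copies $y_i$. Use the order $y_1,\dots,y_n,x_1,\dots,x_n$, and start with $y=0$. Each sweep performs one parallel step of the original network. The run is complete after at most $t+1$ sweeps, so $T=2n(t+1)$ suffices. □

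For $b=o(n)$ and $t=2^{o(n)}$, this replaces the $6n+2$ units of [Šíma, Orponen, Antti-Poika 00] by $(2+o(1))n$ units, and needs no synchronization. The price is a polynomial slowdown instead of a constant one.

## References

[Chancellor 19] N. Chancellor, "Domain wall encoding of discrete variables for quantum annealing and QAOA," arXiv:1903.05068, 2019.

[Hopfield 82] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proceedings of the National Academy of Sciences USA* 79, pp. 2554–2558, 1982.

[Horne, Hush 93] B. G. Horne and D. R. Hush, "Bounds on the complexity of recurrent neural network implementations of finite state machines," *Advances in Neural Information Processing Systems* 6, pp. 359–366, 1993.

[Kaznatcheev, Volgering 26] A. Kaznatcheev and W. Volgering, "All ascents exponential from valued constraint graphs of pathwidth three," arXiv:2601.16156, 2026.

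[Lupanov 73] O. B. Lupanov, "On the synthesis of circuits from threshold elements," *Problemy Kibernetiki* 26, pp. 109–140, 1973.

[Monien, Tscheuschner 10] B. Monien and T. Tscheuschner, "On the power of nodes of degree four in the local max-cut problem," *Proceedings of CIAC*, 2010.

[Orponen 96] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation* 8, pp. 403–415, 1996.

[Orponen 97] P. Orponen, "Computing with truly asynchronous threshold logic networks," *Theoretical Computer Science* 174, pp. 123–136, 1997.

[Pinkas 91] G. Pinkas, "Converting binary threshold networks into equivalent symmetric networks," Report WUCS-91-31, Washington University, 1991.

[Sauer 72] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory A* 13, pp. 145–147, 1972.

[Šíma, Orponen, Antti-Poika 00] J. Šíma, P. Orponen and T. Antti-Poika, "On the computational complexity of binary and analog symmetric Hopfield nets," *Neural Computation* 12, pp. 2965–2989, 2000.
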